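# Driftless Banking Systems with Default and Recovery: A Cutoff for the Picard Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field banking model of Elie, Ichiba and Laurière, the expected number of defaults is a fixed point of a monotone map. They compute it by Picard iteration and conjecture an estimate that would make the iteration contract on every horizon. We determine how fast this iteration converges when there is no mean-reverting drift. For the deterministic initial reserve $1$, we prove that the map contracts on each interval $[0,T]$, over continuous nondecreasing inputs with $0\le e_t\le t$, and that its best constant is $1-\Theta(T^{-3/2}\mathrm e^{-T/2})$. Our main result is a sharp lower bound on the number of iterations. For every positive initial reserve with mean $1$ and finite variance, blow-ups being allowed, the iteration started from zero needs $2T+O(\sqrt T)$ steps to approximate the minimal solution at time $T$ to a fixed accuracy. After $2T+x\sqrt T$ steps its error tends to $-\frac34\log\Phi(x/\sqrt6)$ as $T\to\infty$, where $\Phi$ is the normal distribution function.

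## 1 Introduction

The failure of a bank weakens the other banks, and their failures cause further losses. A natural way to evaluate such a system is to proceed in rounds. One first counts the defaults that occur without contagion, then charges the resulting losses to everybody, counts again, and so on. The question studied here is how many rounds are needed over a long time horizon.

Mean-field models of this mechanism go back to the integrate-and-fire networks of Delarue, Inglis, Rubenthaler and Tanré [9, 10], and counting in rounds is the Picard iteration for the associated McKean–Vlasov equation. Cuchiero, Rigger and Svaluto-Ferro [8] showed that, for the supercooled Stefan problem, this iteration converges to the minimal solution; see also [7]. Contraction estimates are available on short time intervals [9, 12] and under weak feedback, when the initial density stays below its critical value [4, 13].

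The model of Elie, Ichiba and Laurière [11] is exactly critical: the reserve given to a new bank equals the loss charged to the others. At criticality, Blore and Hambly [5] obtain existence, uniqueness criteria and the first-order speed of the Stefan front for bounded densities. Baker, Hambly and Jettkant [2] prove well-posedness and convergence to equilibrium when recovery is replaced by reflection. To our knowledge, the long-horizon behavior of the iteration has not been determined in any of these critical models.

We work with the case of no drift in [11, Section 2.2], where the reserve of a representative bank solves

$$\mathcal X_t=\mathcal X_0+W_t+x_0\big(\mathcal M_t-\mathbb E[\mathcal M_t]\big),\qquad x_0=\mathbb E[\mathcal X_0].\tag{1}$$

Here $W$ is a Brownian motion and $\mathcal M_t$ counts the defaults, that is, the hits of $0$, up to time $t$. Replacing $\mathbb E[\mathcal M_t]$ by an input $e_t$ and recomputing the expected number of defaults defines a map $\mathfrak M$. Its iterates $e^{(n)}$, started from $0$, are studied in [11], where a contraction estimate for all horizons is left as a conjecture.

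We prove the contraction in the setting of that conjecture, $\mathcal X_0=x_0$, and find the order of the best constant. We then show how far any such estimate can be improved. Let $e^*$ be the limit of the iterates and normalize $x_0=1$. For every positive $\mathcal X_0$ with finite variance,

$$e^*_T-e^{(n)}_T\longrightarrow-\tfrac34\log\Phi\big(x/\sqrt6\big)\qquad\text{when } T\to\infty\text{ and }\frac{n-2T}{\sqrt T}\to x.\tag{2}$$

With $(2-\varepsilon)T$ iterations the error is still of order $T$. In the original units, the cutoff is thus at $2T/x_0^2$ rounds. By comparison, for $\mathcal X_0=x_0$ and any subcritical feedback, $O(\log T)$ rounds suffice.

The proof rests on the observation that, under the stationary distribution found in [11], the iteration is a Bellman recursion, which allocates a time budget to $n$ Brownian paths revealed one after another. This resembles sequential selection and knapsack problems [1, 6, 14], from which we borrow the use of a constant price for first-order bounds and of an updated price for finer ones. The finer comparison is in the spirit of monotone schemes [3] and uses the Cole–Hopf transformation. The time at which a Brownian motion with drift attains its maximum is central here, as it is in the linearization of [4].

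Section 2 constructs $e^*$ and states the contraction result, Theorem 2, which is proved in Appendix A. Section 3 states the cutoff as Theorem 4. We prove it for the stationary distribution in Sections 3.2 and 3.3, and for general initial distributions in Section 3.4.

## 2 Fixed Point Map for the Expected Number of Defaults

### 2.1 Formulation of the problem

Dividing reserves by $x_0$ and time by $x_0^2$ reduces (1) to $x_0=1$. Throughout, the initial reserve $\xi$ is independent of $W$ and satisfies

$$\xi>0,\qquad \mathbb E[\xi]=1,\qquad v:=\operatorname{Var}(\xi)<\infty.\tag{3}$$

We also change the sign of $W$. For a continuous input $e$ with $e_0=0$, the reserve is $X_t=\xi-Z_t+M_t$, where

$$Z_t=W_t+e_t,\qquad S_t=S_t(e)=\sup_{0\le s\le t}Z_s,\qquad M_t=\#\{k\in\mathbb N_0:\ \xi+k\le S_t\}.$$

Hence

$$\mathfrak M_t(e)=\mathbb E[F(S_t(e))],\qquad F(x)=\mathbb E\big[(\lfloor x-\xi\rfloor+1)^+\big],\tag{4}$$

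and this formula defines $\mathfrak M$ for discontinuous inputs as well. When $\xi=1$ we have $F(x)=\lfloor x\rfloor$ for $x\ge0$, which gives the map in [11, Section 2.2.2]. The Picard iterates are $e^{(0)}=0$ and $e^{(n+1)}=\mathfrak M(e^{(n)})$.

**Notation.** Let $\mathcal C$ be the set of continuous nondecreasing functions on $[0,\infty)$ that vanish at $0$, and let $\|e\|_T=\sup_{t\le T}|e_t|$. When $e$ and $t$ are fixed, we write $A_r=\sup_{r\le s\le t}Z_s$. Note that $A_r-W_r$ is independent of $(W_s)_{s\le r}$.

Let $\varphi_r$ be the density of $W_r$, and let

$$\theta_r(y)=\sum_{k\in\mathbb Z}\varphi_r(y+k)=1+2\sum_{j\ge1}\mathrm e^{-2\pi^2j^2r}\cos(2\pi jy).$$

The Fourier series gives

$$\|\theta_r-1\|_\infty\le3\mathrm e^{-19r},\qquad\|\theta_r'\|_\infty\le13\mathrm e^{-19r};\qquad r\ge\tfrac12.\tag{5}$$

Finally, set $q_t(y)=\frac{2y}{t}\varphi_t(y+t)$ and

$$g(t)=\int_0^\infty q_t(y)\,dy=\frac2t\,\mathbb E[(W_t-t)^+]=\int_t^\infty\frac{\mathrm e^{-s/2}}{\sqrt{2\pi s^3}}\,ds.\tag{6}$$

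The last equality follows by differentiation. The function $g$ is decreasing, and $g(t)\sim\sqrt{2/\pi}\,t^{-3/2}\mathrm e^{-t/2}$ as $t\to\infty$.

### 2.2 Construction of the minimal solution

**Proposition 1.**

**(i)** *The map $\mathfrak M$ preserves order and sends continuous functions vanishing at $0$ into $\mathcal C$.*

**(ii)** *If $e\in\mathcal C$ and $e\le\mathfrak M(e)$, then $e_t\le t+v$ for all $t$.*

**(iii)** *The iterates increase to the smallest nonnegative fixed point $e^*$ of $\mathfrak M$, and*

$$n\wedge\lfloor t/7\rfloor\le e^{(n)}_t\le t+v.\tag{7}$$

*Proof.* (i) Monotonicity in $e$ and in $t$ is clear, and $M_0=0$. A jump of $M$ at a given $t>0$ requires $Z_t\in\xi+\mathbb N_0$, which has probability zero. Since $M_t\le S_t+1$, dominated convergence gives continuity.

(ii) Put $m_t=\mathbb E[X_t]=1+\mathfrak M_t(e)-e_t\ge1$. Every jump of $X$ goes from $0$ to $1$, so Itô's formula yields

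$$m_t\le m_t^2\le\mathbb E[X_t^2]=1+v+t-2\int_0^tm_s\,de_s+\mathfrak M_t(e)\le v+t-e_t+m_t.$$

(iii) The iterates increase by (i), so (ii) applies to each of them. Next, $F(x)\ge x-1$ and $\mathbb E[\max_{[0,7]}W]=\sqrt{14/\pi}>2$. Therefore $e^{(n+1)}_t\ge e^{(n)}_{t-7}+1$ for $t\ge7$, which completes (7).

For $t>0$ we have $S_t(e^{(n)})\uparrow S_t(e^*)$. Almost surely $S_t(e^*)>e^*_{0+}$, so $S_t(e^*)=A_r$ for all small $r$. Each $A_r$ with $r>0$ has a density, and so $S_t(e^*)$ has no atoms. As $F$ is monotone, we may pass to the limit in (4) and get $e^*=\mathfrak M(e^*)$. Any nonnegative fixed point dominates all the iterates. ∎

We do not assume that $e^*$ is continuous. In particular, (3) allows initial distributions that blow up as in [11, Theorem 4].

### 2.3 Case of a deterministic initial reserve

Let $\mathcal L=\{e\in\mathcal C:\ e_t\le t\text{ for all }t\}$. These are the nondecreasing members of the class introduced in [11, Section 2.2.4].

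**Theorem 2 (Contraction).** *Assume $\xi=1$. Let $\delta_T$ be the smallest constant such that $\|\mathfrak M(e)-\mathfrak M(\tilde e)\|_T\le\delta_T\|e-\tilde e\|_T$ for all $e,\tilde e\in\mathcal L$. Then $\delta_T<1$ for every $T>0$, and*

$$\tfrac13\,g(T)\le1-\delta_T\le4\,g(T-1);\qquad T>1.\tag{8}$$

Appendix A contains the proof. Since $v=0$ here, Proposition 1 places in $\mathcal L$ all the iterates and all continuous fixed points that vanish at $0$. Thus $e^{(n)}\to e^*$ geometrically on every horizon, and $e^*$ is the only such fixed point. Existence and uniqueness under the related condition $F(x)\le x$, for $F$ with a bounded density, are treated in [5]. The new point in Theorem 2 is the contraction and its constant.

**Remark 3.** With $\{\cdot\}$ denoting the fractional part, the conjecture in [11, Section 2.2.4] asks, for each $T$, for some $\delta<1$ such that

$$\sup_{t\le T}\mathbb P\big(\{S_t(e^{(n+1)})\}<\{S_t(e^{(n)})\}\big)\le\delta\,\big\{\|e^{(n+1)}-e^{(n)}\|_T\big\};\qquad n\ge0.\tag{9}$$

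If the norm on the right is less than $1$, the left side equals $\|e^{(n+2)}-e^{(n+1)}\|_T$, and Theorem 2 proves (9).

Read literally, (9) fails because of the fractional part on the right. Take $n=0$ and $T$ with $e^{(1)}_T=1$. The right side vanishes, while the left side is at least $e^{(2)}_t-e^{(1)}_t>0$ for $0<t<T$. The contraction that (9) was meant to provide nevertheless holds for all $n$ and $T$.

## 3 Cutoff for the Picard Iteration

### 3.1 Number of iterations

Theorem 2 alone gives an iteration count that is exponential in $T$. The true count is linear.

**Theorem 4 (Cutoff).** *Assume (3), let $T\to\infty$, and let $n$ depend on $T$.*

**(i)** *If $n/T\to\rho\in(0,\infty)$, then $(e^*_T-e^{(n)}_T)/T\to\big((1-\sqrt{\rho/2})^+\big)^2$.*

**(ii)** *If $(n-2T)/\sqrt T\to x\in\mathbb R$, then*

$$e^*_T-e^{(n)}_T\longrightarrow-\tfrac34\log\Phi\big(x/\sqrt6\big).$$

*If $e^*$ is continuous, $\|e^*-e^{(n)}\|_T$ has the same limit.*

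**(iii)** *Assertion (ii) remains true if the iteration starts from any $\hat e\in\mathcal C$ with $\hat e\le e^*$ and $\limsup_{t\to\infty}\hat e_t/t<1$.*

The error $e^*_T-e^{(n)}_T$ is nonincreasing in $n$. So for fixed $\varepsilon>0$, the first $n$ at which it is at most $\varepsilon$ equals

$$2T+\sqrt{6T}\,\Phi^{-1}\big(\mathrm e^{-4\varepsilon/3}\big)+o(\sqrt T).\tag{10}$$

We shall see that $e^*_t/t\to1$. Thus (iii) says that a starting guess from below which underestimates the default rate, however slightly, saves only $o(\sqrt T)$ steps.

### 3.2 Bellman recursion for the stationary distribution

The stationary density in [11, Theorem 5(ii)] is $(\mathrm e^{2(x\wedge1)}-1)\mathrm e^{-2x}$. It is the density of $\chi+\zeta$, where $\chi$ is uniform on $(0,1)$ and $\zeta$ is an independent exponential variable with mean $1/2$. For this law,

$$F(x)=\mathbb E[(x-\zeta)^+]=\mathbb E[x\vee\zeta]-\tfrac12.$$

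Extend $W$ to a two-sided Brownian motion and put $e_s=s$ for $s<0$. We can then realize $\zeta$ as $\sup_{s\le0}(W_s+e_s)$, so that

$$\mathfrak M_t(e)=\mathbb E\Big[\sup_{-\infty<s\le t}(W_s-W_t+e_s)\Big]-\tfrac12.$$

In terms of $f(t)=t-e_t$, one Picard step is therefore

$$\mathcal Tf(t)=\tfrac12+\mathbb E\Big[\inf_{u\ge0}\big(f(t-u)+u-B_u\big)\Big],\tag{11}$$

where $B$ is a standard Brownian motion. We apply $\mathcal T$ to continuous functions on $\mathbb R$ that are bounded below, and to affine functions with slope less than $1$. It preserves order, commutes with translations and with the addition of constants, and satisfies $\mathcal T0=0$. The value $\mathcal Tf(t)$ depends only on $f$ on $(-\infty,t]$.

For $\beta\in(0,1]$, define

$$\Delta^\beta_0(t)=\beta t^+,\qquad\Delta^\beta_{n+1}=\mathcal T\Delta^\beta_n,\qquad\Delta_n=\Delta_n^1.$$

These functions are nonnegative, nondecreasing in $t$ and nonincreasing in $n$. For $t\ge0$, the function $t-\Delta_n^\beta(t)$ is the $n$-th stationary iterate started from $(1-\beta)t$. It thus belongs to $\mathcal C$ and is $1$-Lipschitz.

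We use Williams' path decomposition [15]. For $p>0$, the process $B_u-pu$ attains its maximum at a unique time $\tau_p$, and this maximum is exponential with mean $1/(2p)$. Given the maximum, $\tau_p$ has the law of the first passage time of $B_u+pu$ to that level. By scaling, $\tau_p$ has the law of $\tau/p^2$, where $\tau=\tau_1$. It follows that $\tau$ has density $g$, and

$$\mathbb E[\mathrm e^{-\mu\tau}]=\frac2{1+\sqrt{1+2\mu}},\qquad\mathbb E[\tau]=\frac12,\qquad\operatorname{Var}(\tau)=\frac34.\tag{12}$$

**Proposition 5.** *Let $f$ be continuous, nondecreasing and bounded below. For every $\gamma\ge0$,*

$$\mathcal Tf(t)\le\mathbb E\big[f(t-(1+2\gamma)\tau)\big]+\tfrac12\big(\sqrt{1+2\gamma}-1\big)^2,\tag{13}$$

*and the last term is at most $\gamma^2/2$. If moreover $f$ is convex and $C^1$, and $\gamma=f'(t)<1$, then*

$$\mathcal Tf(t)\ge\mathbb E[f(t-\tau)]-\frac{\gamma^2}{2(1-\gamma)}.\tag{14}$$

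*Proof.* For (13), take $u=\tau_p$ in (11), with $p=(1+2\gamma)^{-1/2}$, and use

$$\tfrac12+\mathbb E[\tau_p-B_{\tau_p}]=\frac12+\frac{1-p}{2p^2}-\frac1{2p}=\frac12\Big(\frac1p-1\Big)^2.$$

For (14), the monotonicity of $f$ allows us to restrict the infimum in (11) to $u\ge\tau$. By convexity, $u\mapsto f(t-u)+\gamma u$ is nondecreasing on $[0,\infty)$. Hence the infimum is at least

$$f(t-\tau)+\gamma\tau-\sup_{u\ge0}\big(B_u-(1-\gamma)u\big).$$

Taking expectations gives (14). ∎

These estimates already locate the cutoff.

**Proposition 6.** *For $n\ge1$ and $t\ge0$,*

$$0\le\Delta_n(t)-\big((\sqrt t-\sqrt{n/2})^+\big)^2\le t/\sqrt n.$$

*In particular, $e^*_t=t$ for the stationary distribution.*

*Proof.* For $0\le\gamma<\beta$, the operator $\mathcal T$ lowers the function $t\mapsto\gamma t$ by $\gamma/(2(1-\gamma))$. Hence

$$\Delta^\beta_n(t)\ge\gamma t-\frac{n\gamma}{2(1-\gamma)}.\tag{15}$$

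For $\beta=1$ and $t>n/2$, the choice $1-\gamma=\sqrt{n/(2t)}$ gives the lower bound.

For the upper bound, iterate (13) with the constant value $1+2\gamma=1\vee(2t/n)$. If $\Sigma_n$ is a sum of $n$ independent copies of $\tau$, we get

$$\Delta_n(t)\le\big((\sqrt t-\sqrt{n/2})^+\big)^2+\frac{2t}n\,\mathbb E\big[(n/2-\Sigma_n)^+\big].$$

By (12), the expectation is at most $\frac12\sqrt{3n/4}$. ∎

### 3.3 Explicit profile for the stationary iteration

Proposition 5 suggests that, in the frame $y=t-n/2$, the recursion behaves like the equation $\partial_sU=\frac38U''-\frac12(U')^2$. The Cole–Hopf transformation solves this equation explicitly. We perturb the coefficient of the quadratic term to obtain barriers for the recursion. Let $h(z)=-\log\Phi(-z)$.

**Proposition 7.** *Let $\beta\in(0,1]$. If $n\to\infty$ and $(t-n/2)/\sqrt{3n/4}\to z\in\mathbb R$, then $\Delta^\beta_n(t)\to\frac34h(z)$.*

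*Proof.* Put $V_n(y)=\Delta_n^\beta(n/2+y)$, so that $V_{n+1}(y)=\mathcal TV_n(y+\frac12)$.

**Barriers.** The derivative $h'$ is the normal hazard rate. It satisfies $h''=h'(h'-z)\in(0,1)$ and $z^+\le h'\le1+z^+$. As $z\to-\infty$, the function $h$ and its derivatives have Gaussian decay. As $z\to+\infty$, we have $h'=z+z^{-1}+O(z^{-3})$. Hence $h'''=h''(2h'-z)-h'$ is bounded.

For $\kappa\in[\frac12,2]$, let $U_s(y)=\frac{3\kappa}4h\big(y/\sqrt{3s/4}\big)$. Then

$$\partial_sU_s=\frac38U_s''-\frac{(U_s')^2}{2\kappa},$$

and

$$0\le U_s'\le\kappa\Big(\frac1{\sqrt s}+\frac{y^+}s\Big),\qquad0\le U_s''\le\frac\kappa s,\qquad|U_s'''|\le\frac C{s^{3/2}}.\tag{16}$$

Fix $y$ and write $\gamma=U_n'(y)$. With $w=y/\sqrt{3s/4}$,

$$\partial_s^2U_s(y)=\frac{3\kappa}{16s^2}\big(3wh'(w)+w^2h''(w)\big).$$

The bracket is bounded for $w\le0$ and lies in $[0,4h'(w)^2]$ for $w\ge0$. So $|\partial_s^2U_s(y)|\le C(n^{-2}+\gamma^2/n)$ for $s\ge n$. Taylor's formula in $s$ and in $y$, with (12) and (16), now gives

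$$U_{n+1}(y)=\mathbb E\big[U_n(y+\tfrac12-\tau)\big]-\frac{\gamma^2}{2\kappa}+O\big(n^{-3/2}+\gamma^2/n\big),\tag{17}$$

uniformly in $y\in\mathbb R$. We shall also use $\gamma/n\le n^{-3/2}+\gamma^2n^{-1/2}$.

**Upper bound.** Let $\kappa>1$. Apply (13) with this $\gamma$, and expand using $0\le U_n''\le2/n$:

$$\begin{aligned}\mathcal TU_n(y+\tfrac12)&\le\mathbb E\big[U_n(y+\tfrac12-\tau-2\gamma\tau)\big]+\frac{\gamma^2}2\\&\le\mathbb E\big[U_n(y+\tfrac12-\tau)\big]-\frac{\gamma^2}2+\frac{C(\gamma+\gamma^2)}n.\end{aligned}$$

Compare this with (17). For large $n$, the margin $\frac12(1-1/\kappa)\gamma^2$ absorbs all error terms containing $\gamma^2$. Hence

$$\mathcal TU_n(y+\tfrac12)\le U_{n+1}(y)+Cn^{-3/2};\qquad y\in\mathbb R.$$

Fix a large $m$. Since $U_m$ is nonnegative and grows quadratically at $+\infty$, there is $L$ with $V_0\le U_m(\cdot+L)$. By induction,

$$V_n(y)\le U_{n+m}(y+L)+C\sum_{j=m}^{n+m-1}j^{-3/2}.$$

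The upper limit of $\Delta_n^\beta(t)$ is therefore at most $\frac{3\kappa}4h(z)+O(m^{-1/2})$. Let $m\to\infty$, and then $\kappa\downarrow1$.

**Lower bound.** Let $\kappa<1$. Choose $\eta>0$ so small that

$$\eta<\beta,\qquad\eta<1-\sqrt\kappa,\qquad\frac{1-2\eta}{1-\eta}>\kappa.$$

For $y\le\eta n$ and large $n$, (16) gives $U_n'(y+\frac12)\le\gamma+1/n\le1-\sqrt\kappa$. Thus (14) yields

$$\mathcal TU_n(y+\tfrac12)\ge\mathbb E\big[U_n(y+\tfrac12-\tau)\big]-\frac{(\gamma+1/n)^2}{2\sqrt\kappa}.$$

Since $1/\kappa>1/\sqrt\kappa$, comparison with (17) shows that, for large $n$,

$$\mathcal TU_n(y+\tfrac12)\ge U_{n+1}(y)-Cn^{-3/2};\qquad y\le\eta n.\tag{18}$$

On the strip $\eta n-\frac12\le y\le\eta(n+1)$ we use (15), with slope $\eta$, instead. For large $n$ it gives

$$V_{n+1}(y)\ge\frac{1-2\eta}{1-\eta}\cdot\frac{\eta^2n}2-C\ge\kappa\,\frac{\eta^2n}2+C\sqrt n\ge U_{n+1}(y).\tag{19}$$

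Fix $m$ such that (18) and (19) hold for $n\ge m$. We claim that, for some $L\ge0$,

$$V_n(y+L)\ge U_n(y)-m^{-1/2}-C\sum_{j=m}^{n-1}j^{-3/2};\qquad n\ge m,\quad y\le\eta n.$$

For $n=m$ this holds if $L$ is large, because $V_m\ge0$, $V_m(+\infty)=\infty$ and $U_m(-\infty)=0$. To pass from $n$ to $n+1$, use (18) when $y\le\eta n-\frac12$. This is legitimate because $\mathcal T$, evaluated at $y+\frac12$, only involves arguments up to $\eta n$. For the remaining $y$, use (19) and the monotonicity of $V_{n+1}$.

The lower limit of $\Delta_n^\beta(t)$ is therefore at least $\frac{3\kappa}4h(z)-O(m^{-1/2})$. Let $m\to\infty$, and then $\kappa\uparrow1$. ∎

### 3.4 General initial distribution

We now show that, up to an arbitrarily small error, changing the initial distribution shifts the iteration by a bounded number of steps.

Call a sequence $(f^n)$ in $\mathcal C$ *admissible* if, for some $\xi$ satisfying (3), it obeys $f^{n+1}=\mathfrak M(f^n)$ and the bounds (7). We use the same word after a common constant has been added to all its terms. Fix $t_0\ge0$ and, for $t\ge t_0$, put

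$$\mathcal Af(t)=\mathbb E\Big[\max_{t_0\le s\le t}(f_s+W_s)\Big]-\tfrac12,\qquad R_n(t)=f^{n+1}_t-\mathcal Af^n(t).$$

The operator $\mathcal A$ does not depend on $\xi$, and an added constant does not affect $R_n$.

**Proposition 8.** *For each admissible sequence and each $t_0$, there is a bounded, nonincreasing, integrable function $\omega$ on $[0,\infty)$ such that $|R_n(t)|\le\omega(n\wedge t)$. Moreover, $\sup_n|R_n(t)|\to0$ as $t\to\infty$.*

*Proof.* We may take the added constant to be zero. By (4) and $\mathbb E[\xi]=1$, we have $F(x)=x-\frac12+F_1(x)+F_2(x)$, where

$$F_1(x)=\tfrac12-\mathbb E[\{x-\xi\}],\qquad F_2(x)=\mathbb E\big[(\lfloor x-\xi\rfloor+1)^-\big].$$

The function $F_1$ is $1$-periodic, has mean zero, and satisfies $|F_1|\le\frac12$. Also $0\le F_2(x)\le\mathbb E[(\xi-x)^+]\le1$ for $x\ge0$. With input $f^n$,

$$R_n(t)=\mathbb E[S_t-A_{t_0}]+\mathbb E[F_1(S_t)]+\mathbb E[F_2(S_t)].$$

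Here $0\le S_t-A_{t_0}\le\max_{[0,t_0]}W-W_{t_0}$, and the last variable has second moment $t_0$. In particular $|R_n(t)|\le\sqrt{t_0}+2$.

Let $t_0\vee1\le u\le t$. On the event $\{S_u\le2u+v<S_t\}$ we have $S_t=A_{t_0}=A_u>u$. By (7), $\mathbb P(S_u>2u+v)\le\mathrm e^{-u/2}$. Since $A_u$ is $W_u$ plus an independent variable, (5) gives $|\mathbb E[F_1(A_u)]|\le2\mathrm e^{-19u}$. The Cauchy–Schwarz inequality on the complementary event then yields

$$|R_n(t)|\le C\Big(\mathbb P(S_t\le2u+v)^{1/2}+\mathrm e^{-u/4}\Big)+\mathbb E[(\xi-u)^+].\tag{20}$$

For large $k=n\wedge t$, take $u=k/20$. By (7), $S_t\ge W_k+k/7-1$, so the probability in (20) is exponentially small in $k$. Thus $\omega(k)=C\mathrm e^{-ck}+\mathbb E[(\xi-k/20)^+]$ works for suitable $C,c>0$. It is integrable because $\mathbb E[\xi^2]<\infty$.

For the last assertion, take $u=t^{1/4}$ and use $S_t\ge\max_{[0,t]}W$. ∎

**Proposition 9.** *The limit $c_*=\lim_{t\to\infty}(t-e^*_t)$ exists and is finite.*

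*Proof.* Put $D_t=t-e^*_t\in[-v,t]$ and take $t_0=0$. Time reversal gives

$$\mathcal Ae^{(n)}(t)=\mathbb E\Big[\max_{0\le u\le t}\big(e^{(n)}_{t-u}+B_u\big)\Big]-\tfrac12.$$

Bound the maximum below by its value at $u=\tau\wedge t$, apply Proposition 8, and let $n\to\infty$. Since $D_0=0$ and $\mathbb E[B_\tau-\tau]=\frac12$, the function $w=D-g*D$ satisfies

$$w(t)\le\omega(t)+\mathbb E\big[(B_\tau-\tau-B_t+t)\mathbf 1_{\{\tau>t\}}\big]\le\omega(t)+C(1+t)\,\mathbb P(\tau>t)^{1/2}.$$

So $w^+$ is bounded and integrable. The Laplace transform in (12) shows that $\sum_{k\ge1}g^{*k}=g+2$. Solving the renewal equation $D=w+g*D$, we obtain

$$D_t=w(t)+(g*w)(t)+2\int_0^tw(s)\,ds.$$

As $D\ge-v$, the negative part $w^-$ must be integrable too. With $c_*=2\int_0^\infty w$, it follows that $\int_{t-1}^{t+1}|D_s-c_*|\,ds\to0$.

Finally, $e^*$ is nondecreasing, so for $0<\eta<1$,

$$\frac1\eta\int_t^{t+\eta}D_s\,ds-\eta\le D_t\le\frac1\eta\int_{t-\eta}^tD_s\,ds+\eta.$$

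Let $t\to\infty$, and then $\eta\to0$. ∎

The next comparison principle ensures that the remainders $R_n$ do not accumulate over many iterations.

**Proposition 10.** *Let $(f^n)$ and $(\tilde f^n)$ be admissible, possibly for different initial distributions, and suppose that one of the two sequences consists of $1$-Lipschitz functions. Fix $t_0\ge0$ and $\varepsilon>0$. The following holds for every sufficiently large $t_1$ and every $m\ge0$. If*

$$f^n_t\le\tilde f^{n+m}_t+3\varepsilon\tag{21}$$

*both for $n=0$, $t\ge t_0$ and for $n\ge0$, $t\in[t_0,t_1]$, then $f^n_t\le\tilde f^{n+m}_t+5\varepsilon$ for all $n\ge0$ and $t\ge t_0$.*

*Proof.* Let

$$p_0=\mathbb P\Big(\max_{1\le u\le2}(B_u-2u)>\max_{0\le u\le1}B_u\Big)>0.$$

Suppose that $\phi$ is nondecreasing and $2$-Lipschitz, and that $t\ge t_0+2$. By time reversal, the first maximizer $\sigma$ of $\phi+W$ on $[t_0,t]$ satisfies $\mathbb P(\sigma\le t-1)\ge p_0$.

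Take one function $\omega$ that serves both sequences in Proposition 8. Let $\bar R$ be the supremum of $|R_n(t)|$ and $|\tilde R_n(t)|$ over $n\ge0$ and $t\ge t_1$. Set

$$a_n=2\big(\omega(n)\wedge\bar R\big),\qquad K(t)=\frac2{p_0}\int_{t_1-1}^{t\vee(t_1-1)}\omega(s)\,ds.$$

For large $t_1\ge t_0+2$, the function $K$ is $1$-Lipschitz and at most $\varepsilon$, and $\sum_na_n\le\varepsilon$ by dominated convergence. For $t\ge t_1$ and any $\sigma$ as above,

$$|R_n(t)|+|\tilde R_{n+m}(t)|\le2\omega(t)+a_n,\qquad\mathbb E[K(\sigma)]\le K(t)-2\omega(t).\tag{22}$$

Put $b_n=3\varepsilon+\sum_{j<n}a_j$. We prove by induction that $f^n\le\tilde f^{n+m}+K+b_n$ on $[t_0,\infty)$. By (21), only the induction step at $t>t_1$ needs an argument.

At least one side of the induction hypothesis is nondecreasing and $2$-Lipschitz. Call that side $\phi$, and let $\sigma$ be the corresponding maximizer. Then

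$$\mathcal Af^n(t)\le\mathcal A\phi(t)=\mathbb E[\phi_\sigma+W_\sigma]-\tfrac12\le\mathcal A\tilde f^{n+m}(t)+\mathbb E[K(\sigma)]+b_n.$$

By (22), $f^{n+1}_t\le\tilde f^{n+m+1}_t+K(t)+b_{n+1}$. Since $K+b_n\le5\varepsilon$, the result follows. ∎

*Proof of Theorem 4.* Fix $\varepsilon>0$. By Proposition 9, choose $t_0$ such that $|e^*_t+c_*-t|\le\varepsilon$ for $t\ge t_0$.

**Start from zero.** Apply Proposition 10 to the sequences $e^{(n)}_t+c_*$ and $t-\Delta_n(t)$, in both orders. On $[t_0,\infty)$, each increases to a limit within $\varepsilon$ of $t$. Their terms are continuous, so by compactness there is $m$ such that both $m$-th terms exceed $t-2\varepsilon$ on $[t_0,t_1]$. This gives (21) on $[t_0,t_1]$. For $n=0$, (21) extends to all $t\ge t_0$, because $f^0$ is constant and $\tilde f^m$ is nondecreasing. We conclude that

$$\Delta_{n+m}(t)-6\varepsilon\le e^*_t-e^{(n)}_t\le\Delta_{n-m}(t)+6\varepsilon;\qquad n\ge m,\quad t\ge t_0.\tag{23}$$

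Assertion (i) now follows from Proposition 6. In (ii) we have $(T-n/2)/\sqrt{3n/4}\to-x/\sqrt6$, and this is unaffected by replacing $n$ with $n\pm m$. Proposition 7 gives the stated limit, since $\varepsilon$ is arbitrary.

If $e^*$ is continuous, the error on $[0,t_0]$ tends to $0$ uniformly by Dini's theorem. On $[t_0,T]$ it is at most $\Delta_{n-m}(T)+6\varepsilon$. This proves the statement about the norm.

**Other starting guesses.** The iterates $\hat e^{(n)}$ of $\hat e$ satisfy $e^{(n)}\le\hat e^{(n)}\le e^*$. So they are admissible, and only the lower bound on the error needs proof.

Choose $\beta\in(0,1)$ with $1-\beta>\limsup\hat e_t/t$, and take $f^n=\hat e^{(n)}+c_*$ and $\tilde f^n_t=t-\Delta^\beta_n(t)$. If $t_1$ is large, then $f^0_t\le(1-\beta)t\le\tilde f^m_t$ for all $t\ge t_1$ and all $m$. For large $m$, (21) holds on $[t_0,t_1]$ as before, since $\Delta^\beta_m\le\Delta_m$. Hence $e^*_t-\hat e^{(n)}_t\ge\Delta^\beta_{n+m}(t)-6\varepsilon$ for $t\ge t_0$, and Proposition 7 applies. ∎

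### 3.5 Related models

**Subcritical feedback.** Let $\xi=1$ and $0<\alpha<1$, and iterate $e\mapsto\mathfrak M(\alpha e)$ from $0$. This is a driftless case of the model in [9]. The iterates are dominated by the critical ones, so they lie in $\mathcal L$. By Theorem 2, the error on $[0,T]$ after $n$ steps is at most $\alpha^nT$. The linear lower bound (10) is therefore due to the exact balance between losses and recovery.

**Reflection.** For the critical model of [2] with initial position $\zeta\ge0$, the fixed point map is $e\mapsto\mathbb E[(S_t(e)-\zeta)^+]$. This is (4) with $\xi=\zeta+\chi$, where $\chi$ is independent and uniform on $(0,1)$. So Theorem 4 also holds for that model when $\mathbb E[\zeta]=\frac12$ and $\mathbb E[\zeta^2]<\infty$.

**Scope.** The lower bound concerns the Picard iteration on the whole horizon, and it does not apply to time-stepping methods. We do not treat the model of [11] with mean reversion, for which the representation (4) is unavailable.

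## References

[1] A. Arlotto and X. Xie. Logarithmic regret in the dynamic and stochastic knapsack problem with equal rewards. arXiv:1809.02016, 2018.

[2] G. Baker, B. Hambly, and P. Jettkant. Particle systems and McKean–Vlasov dynamics with singular interaction through local times. arXiv:2503.08837, 2025.

[3] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

[4] T. Blore, D. G. M. Flynn, and B. Hambly. Particle systems and the supercooled Stefan problem: Long time behaviour and fluctuations. arXiv:2611.17200, 2026.

[5] T. Blore and B. Hambly. A transform approach to the supercooled Stefan problem. arXiv:2609.24297, 2026.

[6] F. T. Bruss and J. B. Robertson. "Wald's lemma" for sums of order statistics of i.i.d. random variables. *Adv. in Appl. Probab.*, 23:612–623, 1991.

[7] C. Cuchiero, C. Reisinger, and S. Rigger. Implicit and fully discrete approximation of the supercooled Stefan problem in the presence of blow-ups. arXiv:2206.14641, 2022.

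[8] C. Cuchiero, S. Rigger, and S. Svaluto-Ferro. Propagation of minimality in the supercooled Stefan problem. arXiv:2010.03580, 2020.

[9] F. Delarue, J. Inglis, S. Rubenthaler, and E. Tanré. Global solvability of a networked integrate-and-fire model of McKean–Vlasov type. *Ann. Appl. Probab.*, 25:2096–2133, 2015.

[10] F. Delarue, J. Inglis, S. Rubenthaler, and E. Tanré. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. *Stochastic Process. Appl.*, 125:2451–2492, 2015.

[11] R. Elie, T. Ichiba, and M. Laurière. Large banking systems with default and recovery: A mean field game model. arXiv:2001.10206, 2020.

[12] B. Hambly, S. Ledger, and A. Søjmark. A McKean–Vlasov equation with positive feedback and blow-ups. *Ann. Appl. Probab.*, 29:2338–2373, 2019.

[13] S. Ledger and A. Søjmark. Uniqueness for contagious McKean–Vlasov systems in the weak feedback regime. *Bull. Lond. Math. Soc.*, 52:448–463, 2020.

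[14] S. M. Samuels and J. M. Steele. Optimal sequential selection of a monotone sequence from a random sample. *Ann. Probab.*, 9:937–947, 1981.

[15] D. Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc. (3)*, 28:738–768, 1974.

## A Proof of Theorem 2

Fix $e\in\mathcal L$ and $0<t\le T$, and set

$$J=\limsup_{\varepsilon\downarrow0}\frac1{2\varepsilon}\sum_{k\ge1}\mathbb P(|S_t-k|\le\varepsilon),\qquad\psi=\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb P(S_t\le\varepsilon).$$

The number $\psi$ is finite, since $S_t\ge\max_{[0,t]}W$. The main step is to show that

$$J\le1-\tfrac13\,g(T\vee1).\tag{24}$$

For large $t$, the variable $S_t$ is nearly uniform modulo $1$, and the gain in (24) comes from the missing term $k=0$. That term can be exponentially small, so all errors must be bounded relative to $\psi$.

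**Time reversal.** For $\varepsilon<\frac12$, let

$$Q(y)=\frac1{2\varepsilon}\mathbf 1_{\{\operatorname{dist}(y,\mathbb Z)\le\varepsilon\}},\qquad Q_r(y)=\mathbb E[Q(y+W_r)]=\frac1{2\varepsilon}\int_{-\varepsilon}^\varepsilon\theta_r(y+x)\,dx.$$

With $B_u=W_t-W_{t-u}$, consider

$$Y_u:=A_{t-u}-W_{t-u}=B_u+\max_{0\le w\le u}(e_{t-w}-B_w).$$

The running maximum is continuous, starts from $e_t$, and increases only when $Y_u=e_{t-u}$. Let $\lambda$ be the measure on $[0,t]$ with $\lambda([a,b])=\mathbb E[A_a-A_b]$. Itô's formula for $Q_{t-u}(Y_u)$ gives, for $0<\eta<t$,

$$\mathbb E[Q(A_\eta)]=\mathbb E[Q_\eta(Y_{t-\eta})]=Q_t(e_t)+\int_\eta^tQ_r'(e_r)\,\lambda(dr).$$

By Jacobi's triple product formula, $\theta_r(y)$ is an increasing function of $\cos2\pi y$. Hence $\theta_r\le\theta_r(0)$, and $Q_r'\le0$ on $[0,\frac12]$. Since $0\le e_r\le r$, the times $r\le\frac12$ make a nonpositive contribution to the integral. Almost surely $A_\eta=S_t$ for small $\eta$. Letting $\eta\downarrow0$, and then $\varepsilon\downarrow0$, we obtain

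$$J\le\theta_t(0)-\frac\psi2+\int_{t\wedge\frac12}^t\|\theta_r'\|_\infty\,\lambda(dr).\tag{25}$$

**Lower bound for $\psi$.** Let $0<b\le t$. Suppose that $\varepsilon-W_s-s$ stays positive on $[0,b]$ and ends at $y$, and that $A_b-Z_b\le y$. Then $S_t\le\varepsilon$, because $e_s\le s$. The endpoint of the killed process has density

$$\mathrm e^{\varepsilon-y-b/2}\big(\varphi_b(y-\varepsilon)-\varphi_b(y+\varepsilon)\big),$$

which is asymptotic to $\varepsilon q_b(y)$ as $\varepsilon\downarrow0$. Independence and Fatou's lemma give

$$\psi\ge\int_0^\infty q_b(y)\,\mathbb P(A_b-Z_b\le y)\,dy.\tag{26}$$

Taking $b=t$ shows that $\psi\ge g(t)$.

**Case $t\le\frac12$.** By (6) and convexity, $g(t)\ge2\varphi_t(0)-1$. Hence (25) yields

$$J\le\frac12+2\sum_{k\ge1}\varphi_t(k)\le\frac12+\frac2{\sqrt\pi}\sum_{k\ge1}\mathrm e^{-k^2}<0.94.$$

Since $g(1)<0.17$, this proves (24).

**Case $t>\frac12$.** For $b\ge\frac12$ and $y\ge0$ we have $(y+b)^2/(2b)\le2y^2+\frac14+\frac b2$. Together with $b\le\mathrm e^{b-1}$, this gives

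$$2y\,\varphi_{1/4}(y)\le2b^{3/2}\mathrm e^{1/4+b/2}q_b(y)\le\mathrm e^{2b}q_b(y).\tag{27}$$

Integrating with $b=t$, we find $\psi\ge\mathrm e^{-2t}/\sqrt{2\pi}$. So, by (5),

$$\theta_t(0)-1\le3\sqrt{2\pi}\,\mathrm e^{-17t}\psi\le0.002\,\psi.$$

Next let $\frac12\le a<b\le t$ with $b-a\le\frac14$. Since $e$ is nondecreasing,

$$A_a-A_b\le\Big(\max_{[a,b]}W-W_b-(A_b-Z_b)\Big)^+.$$

The variable $\max_{[a,b]}W-W_b$ is independent of $A_b-Z_b\ge0$ and is stochastically dominated by $|W_{1/4}|$. By (26) and (27),

$$\lambda([a,b])\le\int_0^\infty2y\,\varphi_{1/4}(y)\,\mathbb P(A_b-Z_b\le y)\,dy\le\mathrm e^{2b}\psi.$$

Cut $[\frac12,t]$ at the multiples of $\frac14$ and use (5). The integral in (25) is then at most

$$13\,\psi\sum_{j\ge2}\mathrm e^{-19j/4+(j+1)/2}\le0.005\,\psi.$$

Thus $J\le1-0.49\,\psi\le1-0.49\,g(t)$, and (24) follows.

**Upper bound for $\delta_T$.** Let $e,\tilde e\in\mathcal L$ with $d=\|e-\tilde e\|_T>0$. For $x\in[0,1]$, put $e^x=(1-x)e+x\tilde e\in\mathcal L$ and $\phi(x)=\mathfrak M_t(e^x)$. If $x',x''\in[0,1]$ are within $\eta$ of $x$, then

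$$|\phi(x')-\phi(x'')|\le\sum_{k\ge1}\mathbb P\big(|S_t(e^x)-k|\le\eta d\big).$$

By (24), all Dini derivatives of $\phi$ are bounded in absolute value by $2d$, so $\phi$ is Lipschitz. Where $\phi$ is differentiable, symmetric difference quotients give $|\phi'|\le(1-\frac13g(T\vee1))\,d$. Integrating in $x$ and taking the supremum over $t\le T$ yields $\delta_T\le1-\frac13g(T\vee1)$.

**Lower bound for $\delta_T$.** Let $T>1$, $e_t=t$ and $\tilde e_t=(t-1)^+$, so that $\|e-\tilde e\|_T=1$. Consider the independent variables

$$H=\max_{[0,1]}W-W_1,\qquad H'=\max_{0\le u\le T-1}(W_{1+u}-W_1+u).$$

We always have $S_T(e)\ge S_T(\tilde e)$, and $S_T(e)\ge S_T(\tilde e)+1$ on $\{H'\ge H\}$. Hence $1-\delta_T\le\mathbb P(H'<H)$. The first passage density of Brownian motion with drift gives

$$\mathbb P(H'<x)=\int_{T-1}^\infty\frac x{\sqrt{2\pi s^3}}\,\mathrm e^{-(x-s)^2/(2s)}\,ds\le x\mathrm e^xg(T-1).$$

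Since $H$ has the law of $|W_1|$, we have $\mathbb E[H\mathrm e^H]=2\sqrt{\mathrm e}\,\big(\varphi_1(1)+\Phi(1)\big)<4$. This gives the remaining inequality in (8). ∎
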